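# A tree-based regressor that is minimax for every distribution when outputs outnumber the Assouad dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Lipschitz regression can be solved with nearly the optimal constant, for every input distribution, once the output dimension $D'$ is large compared with the Assouad dimension $d$ of the inputs. The regressor is a tree whose leaf values are smoothed by a graph Laplacian found by semidefinite programming. Up to a nearly parametric term, its risk is within a universal constant of the minimax risk of the unknown distribution when $D'\ge d$, and the ratio tends to $1$ as $D'/d\to\infty$.

## 1 Introduction

Many regressors converge at a rate governed by the intrinsic dimension of the data. Kpotufe [Kpo09] proved this for a tree-based regressor, under any input distribution whose support has Assouad dimension $d$. His outputs are vectors in $\mathbb R^{D'}$, and neither $D'$ nor the ambient input dimension $D$ enters his bounds.

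However, a bound in terms of $d$ describes only the hardest distribution of that dimension. Each input distribution has its own minimax risk, and that risk does depend on $D'$. We ask how the output dimension interacts with the Assouad dimension, one distribution at a time.

We show that there is a threshold at $D'\approx d$. Beyond it, further outputs hardly change the minimax risk, the risk is given by a semidefinite program, and a piecewise constant regressor attains it. The threshold does not depend on the sample size, on $D$, or on any regularity of the distribution.

### 1.1 Tree-based regression with smoothed leaves

A regression tree usually predicts the average label in a cell, so the cell size has to balance bias against variance. We use cells that are much smaller than this, and then apply a linear filter to the cell averages. The filter is computed from the inputs alone. Prediction remains a lookup costing $2^{O(d)}\log n$ distance evaluations.

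The main work is the lower bound. The dual of our program suggests a Gaussian prior on regression functions. A union bound makes this prior nearly $1$-Lipschitz only when $D'\gg\log n$. Bi-Lipschitz dimension reduction cannot replace $\log n$ by a function of $d$, since doubling subsets of Hilbert space need not embed in any finite dimension [OAI26].

We treat large and small distances differently. At large distances we condition the prior on being Lipschitz. A pair decomposition and the Gaussian correlation inequality show that this costs little entropy, however many scales are present. At small distances we repair the function by Lipschitz extension. A transportation inequality then shows that neither step lowers the Bayes risk by much.

### 1.2 Background and related work

The exponent $2/(2+O(d\log d))$ of [Kpo09] was improved to $2/(2+d)$ for other trees [KO13]. Nearest neighbor regression adapts to local dimension, with a matching exponent in the lower bound for homogeneous measures [Kpo11]. On an interval, design-dependent rates in weighted supremum norm are given in [SZ22]. Laplacian methods on neighborhood graphs attain minimax rates for Sobolev classes under regular densities [GBT21]. These results concern rates, and do not identify the leading constant.

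Exact constants go back to Pinsker [Pin80], who treated a single ellipsoid. Our filter has the shape of his. The closest work is that of Juditsky and Nemirovski [JN18]. For intersections of ellipsoids, they compute a linear estimator by semidefinite programming and use a Gaussian prior to prove it minimax up to a logarithmic factor. Our program is essentially theirs, specialized to Lipschitz constraints, where their factor grows with $\log n$. We obtain a factor that is independent of $n$ and tends to $1$, and we extend it to random design with an unknown distribution. For general convex constraints, local entropy gives the fixed-design risk up to constants [Ney23], but the associated estimator is not known to be efficient.

Liu [Liu26] finds a transition in the number of outputs for Lipschitz operators under product measures, also using a Gaussian matrix followed by a Lipschitz modification. Kirszbraun's theorem is used for vector-valued regression in [ZBKM19]. Our dual program is a concave variant of maximum variance unfolding [WS06], whose duality with Laplacian weights is due to [SBXD06].

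## 2 Detailed overview of results

Norms are Euclidean, balls are closed, and logarithms are natural. The letters $C,c$ denote positive universal constants that may change from line to line.

### 2.1 Assouad dimension

The input space $\mathcal X\subset\mathbb R^D$ has diameter at most $\Delta$ and Assouad dimension at most $d$, where $d\ge1$. That is, the part of $\mathcal X$ in any ball is covered by $2^d$ balls of half the radius. Iterating gives the following fact.

**(P)** If a subset of $\mathcal X$ lies in a ball of radius $\rho$ and its pairwise distances exceed $s$, where $s\le2\rho$, then it has at most $(4\rho/s)^d$ points.

### 2.2 Regression setup

We observe $Y_i=f(X_i)+\xi_i\in\mathbb R^{D'}$ for $i\le n$, where $f$ is $\lambda$-Lipschitz. Given the inputs, the $\xi_i$ are independent and centered, with $\mathbb E\|\xi_i\|^2\le\sigma^2$. This includes the bounded outputs of [Kpo09]. We take $\lambda/\sigma$ as known and rescale so that $\lambda=\sigma=1$.

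For a fixed design $\mathbf x=(x_1,\dots,x_n)$, and for i.i.d. inputs with law $\mu$, the minimax risks are
$$M(\mathbf x)=\inf_{\tilde f}\sup\ \mathbb E\,\frac1n\sum_i\|\tilde f(x_i)-f(x_i)\|^2,\qquad M_n(\mu)=\inf_{\tilde f}\sup\ \mathbb E\|\tilde f-f\|_\mu^2 .$$
Here $\|g\|_\mu^2=\int\|g\|^2d\mu$, and the suprema are over $f$ and the noise. The estimator in $M_n(\mu)$ may depend on $\mu$. Our lower bounds use only isotropic Gaussian noise, so the results also hold in that smaller model.

### 2.3 Choosing a good smoother

A *weighted design* consists of distinct points $Z=\{z_1,\dots,z_k\}\subset\mathcal X$ with weights $N_a>0$. A fixed design is weighted by its multiplicities. Write $N=\operatorname{diag}(N_a)$ and $\|g\|_N^2=\sum_aN_a\|g(z_a)\|^2$. Functions on $Z$ are viewed as matrices with $k$ rows. For edge weights $w_{ab}\ge0$, let
$$L_w=N^{-1/2}\sum_{a<b}w_{ab}(e_a-e_b)(e_a-e_b)^\top N^{-1/2},\qquad W_w=(I-L_w^{1/2})_+ ,$$
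where the positive part acts on eigenvalues. Define
$$S(N)=\min_{w\ge0}\Big\{\sum_{a<b}w_{ab}\|z_a-z_b\|^2+\operatorname{tr}W_w^2\Big\}.\tag{1}$$

> **Procedure smooth** (points $Z$, counts $N$, label averages $\bar Y$)
>
> 1. Find a minimizer $w$ of (1).
> 2. Return $\hat f=N^{-1/2}W_wN^{1/2}\bar Y$.

Problem (1) is a semidefinite program. Indeed, $W_w$ minimizes $\|W\|_F^2$ subject to $(I-W)^\top(I-W)\preceq L_w$, because this constraint forces $\|Wu\|\ge(1-\sqrt\ell)_+$ for each unit eigenvector $u$ of $L_w$ with eigenvalue $\ell$.

> **Procedure smoothedTree** (sample of size $n$)
>
> 1. Set aside $n_0=\lceil n/\log n\rceil$ inputs and put $T=\lceil\log^2n\rceil$. Let $s(x)$ be the radius of the smallest ball around $x$ containing $T$ of them.
> 2. Scan these inputs by increasing $s$. Add a point $z$ to $Z$ unless $Z$ already has a point within $3s(z)$ of it.
> 3. Build the net-tree search structure of [HM06] on $Z$. It maps $x$ to a point $z(x)\in Z$ with $\|x-z(x)\|\le2\operatorname{dist}(x,Z)$. The cells are $A_a=\{x:z(x)=z_a\}$.
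> 4. Compute cell counts and label averages from the other $n-n_0$ examples, and call smooth on the nonempty cells.
> 5. Return $f_n(x)=\hat f(z(x))$. In an empty cell, return the average of all labels.

Neither procedure uses $d$, $\Delta$ or $\mu$.

### 2.4 Main results

Let $C_1$ be the universal constant of Lemma 5, and put
$$\Gamma=\bigg(1+2C_1\sqrt{\frac{d+\log D'}{D'}}\,\bigg)^{2}.$$
Then $\Gamma\le C(1+d/D')$, and $\Gamma\to1$ as $D'/d\to\infty$.

**Theorem 1.** *For every fixed design $\mathbf x$ in $\mathcal X$, the risk of* smooth *is at most $S(N)/n$, and*
$$M(\mathbf x)\le S(N)/n\le\Gamma\,M(\mathbf x).$$

**Theorem 2.** *For every $\varepsilon>0$ there is a constant $C'$, depending only on $\varepsilon,d,\Delta$, with the following property. For every $n\ge C'$, every distribution $\mu$ on $\mathcal X$, and every admissible $f$ and noise,* smoothedTree *satisfies*
$$\mathbb E\|f_n-f\|_\mu^2\le(1+\varepsilon)\,\Gamma\,M_n(\mu)+C'\,\frac{(\log n)^{5d}}{n}.$$

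The last term is negligible whenever $M_n(\mu)\ge n^{-\theta}$ for some $\theta<1$. The next result shows that the threshold cannot be lowered, either for the value $S$ or for the smoother.

**Theorem 3.** *For all $d\ge6$ and $D'\ge1$, there is a design $\mathbf x$ of Assouad dimension at most $d$ on which the worst-case risk of* smooth *is at least $c\,(d/D')\,M(\mathbf x)$.*

### Analysis outline

Section 3 develops the tools and proves Theorem 1, assuming the existence of a suitable prior (Lemma 5). Section 4 passes to random design and proves Theorem 2. Section 5 constructs the prior and proves Theorem 3. In the proofs we write $m=D'$.

## 3 Proof preliminaries: risk bounds for a fixed design

### 3.1 The smoother and its dual

**Lemma 1 (Bias and variance).** *On a fixed design, $\mathbb E\|\hat f-f\|_N^2\le S(N)$.*

*Proof.* Let $\Theta=N^{1/2}f$. Since $(I-W_w)^2\preceq L_w$, the squared bias is
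$$\|(I-W_w)\Theta\|_F^2\le\operatorname{tr}\Theta^\top L_w\Theta=\sum_{a<b}w_{ab}\|f(z_a)-f(z_b)\|^2\le\sum_{a<b}w_{ab}\|z_a-z_b\|^2.$$
The rows of $N^{1/2}\bar Y-\Theta$ are independent and centered, with second moment at most $1$. So the variance is at most $\|W_w\|_F^2$. ∎

Call a $1$-Lipschitz map $\Psi$ from $Z$ to a Euclidean space an *unfolding*. Let $K$ be the matrix with entries $\sqrt{N_aN_b}\,\langle\Psi(z_a),\Psi(z_b)\rangle$, and put
$$h_N(\Psi)=\operatorname{tr}K(I+K)^{-1}.$$

**Lemma 2 (Duality).** *We have $S(N)=\sup_\Psi h_N(\Psi)$. If $N'\succeq\beta N$ with $0<\beta\le1$, then $h_{N'}(\Psi)\ge\beta h_N(\Psi)$, and hence $S(N')\ge\beta S(N)$.*

*Proof.* The supremum maximizes a bounded concave function of $K\succeq0$ under linear constraints. A small multiple of $I$ is strictly feasible. By Lagrange duality, the supremum equals
$$\min_{w\ge0}\Big\{\sum_{a<b}w_{ab}\|z_a-z_b\|^2+\sup_{K\succeq0}\big[\operatorname{tr}K(I+K)^{-1}-\operatorname{tr}L_wK\big]\Big\}.$$
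Work in an eigenbasis of $L_w$. Replacing $K$ by its diagonal preserves $\operatorname{tr}L_wK$ and, by concavity, does not decrease the other trace. Since
$$\sup_{\kappa\ge0}\Big\{\frac{\kappa}{1+\kappa}-\ell\kappa\Big\}=(1-\sqrt\ell)_+^2,$$
the inner supremum is $\operatorname{tr}W_w^2$.

For the second claim, let $H$ be the Gram matrix of $\Psi$. Then $K$ has the same eigenvalues as $H^{1/2}NH^{1/2}$, and these are monotone in $N$. Finally, $\beta\kappa/(1+\beta\kappa)\ge\beta\kappa/(1+\kappa)$. ∎

The next lemma compares $S$ with a criterion of the kind used for automatic stopping in [Kpo09]: the number of cells plus the spread of the data within them. We can afford a loss exponential in $d$. The local radii and the second scan in the proof follow Mettu and Plaxton [MP03].

**Lemma 3 (A coarse partition).** *There is a nonempty $Z_0\subset Z$ such that, with $\delta(x)=\operatorname{dist}(x,Z_0)$,*
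$$|Z_0|+\sum_aN_a\,\delta(z_a)^2\le 384\cdot24^d\,S(N).$$

*Proof.* Write $N(B)$ for the total weight in $B$, and set
$$r(x)=\min\{r>0:\ r^2N(B(x,r))\ge1\},\qquad R=\sum_aN_a\,r(z_a)^2.$$
The function $r$ is $1$-Lipschitz, by inclusion of balls.

*First we bound $R$ by $S(N)$.* Scan $Z$ by decreasing $r$, keeping a point unless it is within $r(y)/4$ of a point $y$ already kept. For each kept $y$, let $\phi_y(x)=(r(y)/2-\|x-y\|)_+$. Every $z\in Z$ has $\phi_y(z)\ge r(z)/4$ for some $y$. Also $\|\phi_y\|_N^2\le(r(y)/2)^2N(B(y,r(y)/2))<1$.

If $\phi_y(x)>0$, then $\frac23r(x)<r(y)<2r(x)$. Such points $y$ lie in $B(x,r(x))$ and are more than $r(x)/6$ apart. By (P), there are at most $q=24^d$ of them. Hence $\Psi=(2q)^{-1/2}(\phi_y)_y$ is an unfolding, with $\operatorname{tr}K\ge R/(32q)$. By Cauchy–Schwarz,
$$\|K\|_{\rm op}=\frac1{2q}\sup_{\|u\|=1}\Big\|\sum_yu_y\phi_y\Big\|_N^2\le\frac12 .$$
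Lemma 2 now gives $S(N)\ge\frac23\operatorname{tr}K\ge R/(48q)$.

*Next we construct $Z_0$.* Scan $Z$ by increasing $r$, adding $z$ to $Z_0$ unless $Z_0$ already has a point within $2r(z)$ of it. Then $\delta\le2r$ on $Z$, and the balls $B(z,r(z))$ with $z\in Z_0$ are disjoint.

Every $y\in Z$ in such a ball has $r(y)\ge r(z)/2$. Otherwise $y$ was scanned before $z$, and a point already chosen would be within $2r(y)+r(z)<2r(z)$ of $z$. So each ball contributes at least $1/4$ to $R$, and $|Z_0|\le4R$. The left side of the lemma is therefore at most $8R$. ∎

### 3.2 Nearly Gaussian priors

Fix a weighted design and an unfolding $\Psi$. Put
$$v=C_1\sqrt{d+\log m},\qquad\alpha=(1+v/\sqrt m)^{-2},\qquad\tau=\frac1{60v\sqrt m},$$
where $C_1\ge1$. For $x>0$ we have $\frac1{1+x}-\frac1{1+2x}\ge\frac16\min(x,1/x)$. Taking $x=v/\sqrt m$ gives
$$\sqrt\alpha-10\tau\ge\Gamma^{-1/2}.\tag{2}$$
Let $\gamma$ be the law of a matrix $\Xi$ with $m$ rows and independent standard Gaussian entries, and define
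$$G(z)=\frac{\Xi\,\Psi(z)}{\sqrt m+v}\in\mathbb R^m,\qquad z\in Z.$$

The next lemma shows that the Bayes risk of $G$ survives both a change in the law of $\Xi$ and a perturbation of the signal. We use Talagrand's inequality [Tal96]: if $P_0$ is Gaussian with covariance at most $\kappa I$, then the quadratic Wasserstein distance satisfies $\mathcal W_2^2(P,P_0)\le2\kappa\,\mathrm{KL}(P\|P_0)$.

**Lemma 4 (Stability of the Bayes risk).** *Let $x_1,\dots,x_n$ be fixed points, each assigned to some $z(x_i)\in Z$, with $N'_a>0$ of them assigned to $z_a$. Let $\Xi$ have law $\Pi$, and let $F$ be a function determined by $\Xi$. Observe $Y_i=F(x_i)+\xi_i$ with independent $\xi_i\sim\mathcal N(0,I/m)$. Then every estimator $\hat g$ satisfies*
$$\sqrt{\alpha\,h_{N'}(\Psi)}\le\sqrt{\mathbb E\|\hat g-G\|_{N'}^2}+\sqrt{2\,\mathrm{KL}(\Pi\|\gamma)+E},$$
*where $E=\mathbb E\sum_i\|F(x_i)-G(z(x_i))\|^2$.*

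*Proof.* Let $P$ be the law of $(\Xi,Y)$. Let $P_0$ be the law under which $\Xi\sim\gamma$ and $Y_i=G(z(x_i))+\xi_i$. Then
$$\mathrm{KL}(P\|P_0)=\mathrm{KL}(\Pi\|\gamma)+mE/2.$$
Put $\Theta=N'^{1/2}G$, and let $K'$ be the matrix $K$ for the weights $N'$. Under $P_0$, the columns of $\Theta$ are independent $\mathcal N(0,\alpha K'/m)$ vectors. The sufficient statistic $N'^{1/2}\bar Y$ is $\Theta$ plus white noise of variance $1/m$.

The posterior of $\Theta$ under $P_0$ is thus Gaussian, with covariance $m^{-1}\alpha K'(I+\alpha K')^{-1}\preceq I/m$ in each column. Its total variance is at least $\alpha h_{N'}(\Psi)$.

Let $\omega(Y)$ be the $\mathcal W_2$ distance between the posteriors of $\Theta$ under $P$ and $P_0$. The triangle inequality gives
$$\sqrt{\alpha h_{N'}(\Psi)}\le\big(\mathbb E_P[\|\hat g-G\|_{N'}^2\mid Y]\big)^{1/2}+\omega(Y).$$
By Talagrand's inequality and the chain rule for relative entropy, $\mathbb E_P\,\omega^2\le(2/m)\,\mathrm{KL}(P\|P_0)$. Taking $L^2(P)$ norms finishes the proof. ∎

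**Lemma 5 (A Lipschitz prior).** *If the universal constant $C_1$ is large enough, then for every weighted design and every unfolding there are a law $\Pi$ for $\Xi$ and a $1$-Lipschitz function $F:\mathbb R^D\to\mathbb R^m$, determined by $\Xi$, such that*
$$\mathrm{KL}(\Pi\|\gamma)\le\tau^2S(N),\qquad\mathbb E_\Pi\|F-G\|_N^2\le\tau^2S(N).$$

The proof is in Section 5.1.

*Proof of Theorem 1.* Lemma 1 gives the risk bound and the first inequality. Write $S=S(N)$, and draw $f=F$ from the prior of Lemma 5. Lemma 4 with $z(x_i)=x_i$, followed by the triangle inequality, gives
$$\sqrt{nM(\mathbf x)}\ge\sqrt{\alpha h_N(\Psi)}-\sqrt3\,\tau\sqrt S-\tau\sqrt S.$$
Take the supremum over $\Psi$ and apply Lemma 2 and (2). ∎

## 4 Risk of the final regressor

We may assume that $\varepsilon$ is below a small universal constant and that $n$ is large in terms of $\varepsilon$. For the partition built by smoothedTree, put
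$$N_a=n\mu(A_a),\qquad S=S(N),\qquad Q=n\int\|x-z(x)\|^2d\mu(x).$$
We compare both the risk of $f_n$ and the minimax risk with $S/n$, up to errors controlled by $Q$. We then show that $Q$ is negligible.

### 4.1 Risk bounds for a fixed partition

Call the partition *heavy* if $N_a\ge\frac18\log^3n$ for all $a$. Call a sample *balanced* if its cell counts $N'$ satisfy $(1-\varepsilon)N\preceq N'\preceq(1+\varepsilon)N$.

**Lemma 6 (Mass of cells).** *The partition is heavy with probability at least $1-n^{-2}$. For a fixed heavy partition, a fresh sample of size $n$ or $n-n_0$ is balanced with probability at least $1-n^{-2}$.*

*Proof.* Distinct centers satisfy $\|z-z'\|>3\max(s(z),s(z'))$. A point of $B(z,s(z))$ is therefore more than twice as far from $z'$ as from $z$. So the cell of $z$ contains $B(z,s(z))$.

Condition on one reserved input $x$. Let $\rho$ be the least radius with $\mu(B(x,\rho))\ge T/(4n_0)$. The open ball of that radius has mass at most $T/(4n_0)$. If $s(x)<\rho$, it contains at least $T-1$ other reserved inputs, which has probability at most $e^{-cT}$.

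A union bound over $x$ shows that every cell has mass at least $T/(4n_0)$ with the stated probability. This gives the first claim. The second follows from Chernoff's bound, a union bound over cells, and $n_0/n\to0$. ∎

**Lemma 7 (Upper and lower bounds).** *Fix a heavy partition, and let $\mathcal B$ be the event that the remaining sample is balanced. Then*
$$\big(\mathbb E\big[n\|f_n-f\|_\mu^2\,\mathbf 1_{\mathcal B}\big]\big)^{1/2}\le(1+C\varepsilon)\sqrt S+3\sqrt Q,\tag{3}$$
$$\sqrt S\le(1+C\varepsilon)\sqrt\Gamma\,\Big(\sqrt{nM_n(\mu)}+2\sqrt Q\Big).\tag{4}$$

*Proof.* We have $\sqrt n\|f_n-f\|_\mu\le\|\hat f-f\|_N+\sqrt Q$. The average label in $A_a$ is $f(z_a)+b_a$ plus averaged noise, where
$$\|b\|_{N'}^2\le\sum_i\|X_i-z(X_i)\|^2 .$$
This sum has expectation at most $Q$. The smoother is a contraction for $\|\cdot\|_{N'}$. By Lemma 1, given the inputs, the root mean square of $\|\hat f-f\|_{N'}$ is at most $\sqrt{S(N')}+\|b\|_{N'}$. On $\mathcal B$ we have $\|\cdot\|_N^2\le(1-\varepsilon)^{-1}\|\cdot\|_{N'}^2$, and $S(N')\le(1+\varepsilon)S$ by Lemma 2. This proves (3).

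For (4), take an unfolding $\Psi$ and the prior of Lemma 5 for the weights $N$. The quantity $E_1=n\,\mathbb E\|F-G\circ z\|_\mu^2$ satisfies $\sqrt{E_1}\le\sqrt Q+\tau\sqrt S$.

Let $\tilde f$ be any estimator based on $n$ fresh examples, with worst-case risk $\tilde M<\infty$. Let $\hat g(z_a)$ be its $\mu$-average over $A_a$. Jensen's inequality and the triangle inequality give
$$\sqrt{\mathbb E\|\hat g-G\|_N^2}\le\sqrt{n\tilde M}+\sqrt{E_1}.$$
The prior is independent of the fresh inputs, so Lemma 4 applies conditionally on them whenever they are balanced. Its term $E$ has mean $E_1$ over the inputs. Using Lemma 2 and taking $L^2$ norms over balanced inputs, we get
$$\sqrt{(1-n^{-2})(1-\varepsilon)\,\alpha h_N(\Psi)}\le\sqrt{1+\varepsilon}\,\Big(\sqrt{n\tilde M}+\sqrt{E_1}\Big)+\sqrt2\,\tau\sqrt S+\sqrt{E_1}.$$
Optimizing over $\Psi$ and $\tilde f$ yields
$$(1-C\varepsilon)\sqrt{\alpha S}\le\sqrt{nM_n(\mu)}+2\sqrt Q+4\tau\sqrt S.$$
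Since $C\varepsilon\le1/2$, inequality (2) gives (4). ∎

### 4.2 The cells are small enough

**Lemma 8 (Spread within cells).** *For some $C'$ depending only on $\varepsilon,d,\Delta$,*
$$\Gamma\,\mathbb EQ\le\varepsilon^2nM_n(\mu)+C'(\log n)^{5d}.$$

*Proof.* Every $x$ has a reserved input $y$ within $s(x)$, and $s(y)\le2s(x)$. So $\operatorname{dist}(x,Z)\le7s(x)$ and $\|x-z(x)\|\le14s(x)$.

Let $t=2Tn/n_0\le4\log^3n$, and let $\rho(x)\le\Delta$ be the least radius with $n\mu(B(x,\rho(x)))\ge t$. By Chernoff's bound, $s(x)>\rho(x)$ has probability at most $e^{-T/4}\le1/n$. Hence
$$\mathbb EQ\le196\Big(n\int\rho^2d\mu+\Delta^2\Big).\tag{5}$$

Let $Z_0\subset\mathcal X$ be any finite nonempty set, let $\delta=\operatorname{dist}(\cdot,Z_0)$, and let $0<\eta<1$. The points with $\rho\le\eta\delta$ contribute at most $\eta^2n\int\delta^2d\mu$ to $n\int\rho^2d\mu$.

Group the other points according to the power of two $u$ with $u<\rho\le2u$. Such a group lies within $2u/\eta$ of $Z_0$. By (P), it is covered by at most
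$$\min\{|Z_0|(8/\eta)^d,\ (4\Delta/u)^d\}$$
balls of radius $u$ centered in the group. Each of these balls has mass less than $t/n$, and so contributes at most $4u^2t$.

Put $u_0^2=\eta^2(\eta/8)^d/(6t)$. Use the first count for $u\le u_0$ and the second for $u_0<u<\Delta$. Summing gives
$$n\int\rho^2d\mu\le\eta^2\Big(|Z_0|+n\int\delta^2d\mu\Big)+6\Delta^2t\,(4\Delta/u_0)^d.\tag{6}$$
The last term is at most $(\log n)^{5d}$ times a constant depending on $\eta,d,\Delta$.

Now take any heavy partition, and let $Z_0$ be given by Lemma 3. By (4) and $\Gamma\le Cd$,
$$|Z_0|+n\int\delta^2d\mu\le2^{Cd}S+2Q\le2^{Cd}\big(nM_n(\mu)+Q\big).$$
The left side of (6) does not depend on the partition. Average (6) over heavy partitions, which have probability at least $1/2$, and use (5):
$$\mathbb EQ\le2^{Cd}\eta^2\big(nM_n(\mu)+\mathbb EQ\big)+C_{\eta,d,\Delta}(\log n)^{5d}.$$
Since $\mathbb EQ\le n\Delta^2$ is finite, choosing $\eta$ small in terms of $\varepsilon$ and $d$ proves the lemma. ∎

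*Proof of Theorem 2.* Taking $w=0$ in (1) shows that $S(N')\le n$, and nonempty cells have $N'_a\ge1$. So for any inputs, the mean squared error of $f_n$ at each point of $\mathcal X$ is at most $Cn(1+\Delta^2)$. By Lemma 6, the event that the partition is not heavy or the sample is not balanced contributes at most $C(1+\Delta^2)/n$ to the risk.

On the complementary event, (3) and (4) bound the $L^2$ norm of $\sqrt n\|f_n-f\|_\mu$ by
$$(1+C\varepsilon)\sqrt{\Gamma nM_n(\mu)}+C\sqrt{\Gamma\,\mathbb EQ}.$$
Apply Lemma 8, square using $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$, and rescale $\varepsilon$. ∎

## 5 The Lipschitz prior and the threshold

### 5.1 Construction of the prior

We use three published results.

* **Gaussian correlation** [Roy14]. For closed convex sets $U,V$ symmetric about the origin, $\gamma(U\cap V)\ge\gamma(U)\gamma(V)$.
* **Pair decomposition** [HM06]. A finite set $Z_0$ of doubling dimension $O(d)$ has a family of at most $2^{Cd}|Z_0|$ pairs $(U,V)$ of disjoint subsets with the following properties. Both diameters are at most $\operatorname{dist}(U,V)$, and any two distinct points of $Z_0$ lie on opposite sides of some pair.
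* **Kirszbraun's theorem.** A $1$-Lipschitz map from a subset of $\mathbb R^D$ to $\mathbb R^m$ has a $1$-Lipschitz extension to $\mathbb R^D$.

For $x\in Z$ and $s>0$, let $\mathcal E(x,s)$ be the set of matrices $\Xi$ such that
$$\|G(y)-G(y')\|\le\|y-y'\|\quad\text{for all }y,y'\in Z\cap B(x,10s)\text{ with }\|y-y'\|\ge s.$$
This set is closed, convex and symmetric. We bound its measure by chaining, as is done for doubling sets in [IN07].

**Lemma 9 (One location and scale).** *If $C_1$ is large enough, then $\gamma(\mathcal E(x,s))\ge1-p$, where $p=e^{-v^2/8}\le\frac12$.*

*Proof.* Let $\mathcal T$ be the set of vectors $(\Psi(y)-\Psi(y'))/\|y-y'\|$ over the pairs in the definition. We may assume it is nonempty. It lies in the unit ball.

If the endpoints of two such pairs are within $\theta s$ of each other, the two vectors differ by at most $4\theta$. By (P), $\mathcal T$ is covered by $(C/\theta)^{2d}$ balls of radius $\theta$, for $0<\theta\le1$. Dudley's entropy bound gives $\mathbb E\sup_{t\in\mathcal T}\langle g,t\rangle\le C\sqrt d$ for a standard Gaussian vector $g$.

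For $t,t'\in\mathcal T$ and unit vectors $u,u'\in\mathbb R^m$,
$$\|t\otimes u-t'\otimes u'\|^2=\|t-t'\|^2+\langle t,t'\rangle\|u-u'\|^2\le\|t-t'\|^2+\|u-u'\|^2.$$
The Sudakov–Fernique inequality then gives the Chevet–Gordon bound
$$\mathbb E\sup_{t\in\mathcal T}\|\Xi t\|\le\sqrt m+C\sqrt d\le\sqrt m+v/2.$$
The supremum is a $1$-Lipschitz function of $\Xi$. By Gaussian concentration, it exceeds $\sqrt m+v$ with probability at most $e^{-v^2/8}$. ∎

*Proof of Lemma 5.* Take $Z_0$ and $\delta$ from Lemma 3, and write $S=S(N)$.

*Step 1: conditioning at large distances.* For each pair $(U,V)$ in a pair decomposition of $Z_0$, choose $x\in U$ and form the event $\mathcal E(x,\operatorname{dist}(U,V)/2)$. Let $\mathcal E$ be the intersection of these events, and let $\Pi=\gamma(\cdot\mid\mathcal E)$. Gaussian correlation and Lemma 9 give
$$\mathrm{KL}(\Pi\|\gamma)=\log\frac1{\gamma(\mathcal E)}\le2^{Cd}|Z_0|\log\frac1{1-p}\le2^{Cd}p\,S.\tag{7}$$

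We claim that on $\mathcal E$, for distinct $y,y'\in Z$,
$$\|y-y'\|\ge4\max(\delta(y),\delta(y'))\quad\Longrightarrow\quad\|G(y)-G(y')\|\le\|y-y'\|.\tag{8}$$
Let $\ell=\|y-y'\|$. The points of $Z_0$ nearest to $y$ and $y'$ are between $\ell/2$ and $3\ell/2$ apart, so they lie on opposite sides of some pair $(U,V)$. With $g=\operatorname{dist}(U,V)$, their distance is also between $g$ and $3g$. Thus $2g/3\le\ell\le6g$. Both $y$ and $y'$ are within $3g+\ell/4\le5g$ of the chosen point $x\in U$. So $\mathcal E(x,g/2)$ applies to them, which proves (8).

Gaussian correlation also shows that each closed symmetric convex set is at least as likely under $\Pi$ as under $\gamma$. In particular $\Pi(\mathcal E(x,s))\ge1-p$ for all $x$ and $s$. Likewise, each $\|G(y)-G(y')\|$ is stochastically smaller under $\Pi$ than under $\gamma$, so
$$\mathbb E_\Pi\|G(y)-G(y')\|^2\le\|y-y'\|^2,\qquad\mathbb E_\Pi\|G(y)-G(y')\|^4\le3\|y-y'\|^4.\tag{9}$$

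*Step 2: repair at small distances.* Scan $Z$ by increasing $\delta$, keeping $y$ unless a point already kept is within $p\,\delta(y)$ of it. The resulting set $Z_1$ is deterministic and contains $Z_0$. Distinct points of $Z_1$ satisfy $\|y-y'\|>p\max(\delta(y),\delta(y'))$. Each $z\in Z$ has a representative $\bar z\in Z_1$ with $\|z-\bar z\|\le p\,\delta(z)$.

Call every point of $Z_0$ *good*. Call $y\in Z_1\setminus Z_0$ good if $\mathcal E(y,2^jp\,\delta(y))$ holds for all integers $0\le j<\log_2(4/p)$. A given point of $Z_1$ fails to be good with $\Pi$-probability at most
$$p\log_2(8/p)\le C\sqrt p.$$

On $\mathcal E$, the function $G$ is $1$-Lipschitz on the good points. To see this, take distinct good points with $\delta(y)\ge\delta(y')$. If $\|y-y'\|\ge4\delta(y)$, use (8). Otherwise $p\,\delta(y)<\|y-y'\|<4\delta(y)$, and one of the events that make $y$ good applies.

Let $F$ be a Kirszbraun extension of $G$ from the good points. It can be chosen measurably. Indeed, there are finitely many possible sets of good points, and for each of them the extensions form a nonempty compact set, under locally uniform convergence, with closed graph in $\Xi$.

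*Step 3: the size of the repair.* Fix $z\in Z$, and let $z_0$ be its nearest point in $Z_0$. For any good $y$,
$$\|F(z)-G(z)\|\le\|z-y\|+\|G(z)-G(y)\|.$$
Use $y=\bar z$ when $\bar z$ is good, and $y=z_0$ otherwise. By (9) and Hölder's inequality,
$$\big(\mathbb E_\Pi\|F(z)-G(z)\|^2\big)^{1/2}\le2p\,\delta(z)+3\delta(z)\,(C\sqrt p)^{1/4}.$$
Squaring, summing with weights and applying Lemma 3 gives
$$\mathbb E_\Pi\|F-G\|_N^2\le2^{Cd}p^{1/4}S.\tag{10}$$

Both (7) and (10) are at most $2^{Cd}e^{-v^2/32}S$, with $C$ independent of $C_1$. Since $v^2=C_1^2(d+\log m)$, this is at most $S/(3600v^2m)=\tau^2S$ when $C_1$ is large enough. ∎

### 5.2 Below the threshold

*Proof of Theorem 3.* Let $D=\lfloor d/3\rfloor\ge2$. Then $\mathbb R^D$ has Assouad dimension at most $D\log_25\le d$.

The first two nonzero eigenvalues of the Laplacian on the unit sphere of $\mathbb R^D$ are $D-1$ and $2D$. The first eigenspace consists of the linear functions. A $1$-Lipschitz map $f$ from the sphere to $\mathbb R^j$ has $\|\nabla f\|_F^2\le\min(j,D-1)$ almost everywhere. So under the uniform measure, its variance is at most $j/(D-1)$, and its squared $L^2$ distance from the affine maps is at most $1/2$.

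Take $n$ distinct points on the sphere whose empirical measure converges to the uniform measure as $n\to\infty$. The squared residuals in the two bounds above are bounded and Lipschitz, uniformly in $f$ and $j$. Both bounds therefore hold for the empirical measure, up to a uniform $o(1)$. By Kirszbraun's theorem, they also cover maps defined only on the design.

Rescale the design to radius $\sqrt{10D/n}$, and take $n$ large. Predicting the overall mean gives
$$nM(\mathbf x)\le1+\frac{10Dm}{D-1}+o(1)\le22m.$$
For every matrix $W$ we have $h_N(\Psi)\le\|(I-W)\Psi\|_F^2+\|W\|_F^2$, since the right side is minimized at $W=K(I+K)^{-1}$. Taking $W$ to be the projection onto affine functions gives
$$S(N)\le5D+(D+1)+o(1)\le7D.$$

Let $\Theta$ be the $n\times D$ matrix of design points. Then $\|\Theta\|_F^2=10D$ and $\|\Theta\|_{\rm op}^2=10+o(1)$. The bias bound of Lemma 1, applied to the identity map, gives $\|(I-W_w)\Theta\|_F^2\le7D$ for every minimizer $w$. Hence
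$$\|W_w\|_F^2\ge\frac{(\sqrt{10}-\sqrt7)^2D}{10+o(1)}\ge\frac D{40}.$$
At $f=0$, with noise of total variance $1$, the risk of smooth is $\|W_w\|_F^2/n$. This is at least $\frac{D}{880m}M(\mathbf x)$. ∎

## 6 Final remarks

The value $S$ can sometimes be computed in closed form. Take $x_i=i/n$ and $\omega=(6\pi n)^{1/3}$. Putting weight $(n/\omega)^2$ on consecutive pairs in (1) gives
$$S\le \frac n{\omega^2}+\sum_{j=0}^{n-1}\Big(1-\frac{2n}\omega\sin\frac{\pi j}{2n}\Big)_+^2\sim\frac{\omega}{2\pi}.$$
Conversely, let $\kappa_j=(\omega/(2\pi|j|)-1)_+$ for $j\ne0$. The map $\Psi(x)=(\sqrt{\kappa_j/n}\,e^{2\pi \mathrm i jx})_j$ is $(1+o(1))$-Lipschitz and has $h_N(\Psi)=\sum_j\kappa_j/(1+\kappa_j)\sim\omega/(2\pi)$.

By Theorem 1, the minimax risk for Lipschitz curves in $\mathbb R^{D'}$ is therefore
$$(1+o(1))\,\Big(\frac3{4\pi^2}\Big)^{1/3}n^{-2/3}$$
as $n$ and $D'$ tend to infinity, however slowly $D'$ grows. This is Pinsker's constant for the larger Sobolev class.

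Three questions remain open. Our regressor takes $\lambda/\sigma$ as given, and we have not treated adaptation to it. The repair step uses Kirszbraun's theorem, so the proof does not cover non-Euclidean inputs. Finally, Theorem 3 concerns the program (1) and its smoother. We do not know whether some other linear smoother is within a universal constant of the minimax risk on every Euclidean design when $D'=1$.

## References

[GBT21] A. Green, S. Balakrishnan, R. J. Tibshirani. Minimax optimal regression over Sobolev spaces via Laplacian eigenmaps on neighborhood graphs. arXiv:2111.07394.

[HM06] S. Har-Peled, M. Mendel. Fast construction of nets in low-dimensional metrics and their applications. *SIAM J. Comput.*, 2006.

[IN07] P. Indyk, A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 2007.

[JN18] A. Juditsky, A. Nemirovski. Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss. *Ann. Statist.*, 2018.

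[KO13] S. Kpotufe, F. Orabona. Regression-tree tuning in a streaming setting. *NIPS*, 2013.

[Kpo09] S. Kpotufe. Escaping the curse of dimensionality with a tree-based regressor. *COLT*, 2009. arXiv:0902.3453.

[Kpo11] S. Kpotufe. $k$-NN regression adapts to local intrinsic dimension. *NIPS*, 2011.

[Liu26] Y. Liu. Sharp minimax rates for learning Lipschitz operators under product measures. arXiv:2612.00555.

[MP03] R. Mettu, C. G. Plaxton. The online median problem. *SIAM J. Comput.*, 2003.

[Ney23] M. Neykov. On the minimax rate of the Gaussian sequence model under bounded convex constraints. *IEEE Trans. Inform. Theory*, 2023.

[OAI26] OpenAI. A doubling Hilbert subset with no finite-dimensional bi-Lipschitz embedding. Preprint, github.com/openai/math, 2026.

[Pin80] M. S. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transm.*, 1980.

[Roy14] T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 2014.

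[SBXD06] J. Sun, S. Boyd, L. Xiao, P. Diaconis. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*, 2006.

[SZ22] J. Schmidt-Hieber, P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. arXiv:2204.05003.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

[WS06] K. Weinberger, L. Saul. Unsupervised learning of image manifolds by semidefinite programming. *Int. J. Comput. Vision*, 2006.

[ZBKM19] H. Zaichyk, A. Biess, A. Kontorovich, Y. Makarychev. Efficient Kirszbraun extension with applications to regression. arXiv:1905.11930.
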